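\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Sampling Stability of Density Operators for Categorical Data: A Short Proof without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego proved a high-probability perturbation bound for the density operator built from square roots of class-conditional frequencies.
We give a short, self-contained proof of their theorem, with its original constants.
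One scalar estimate controls a binomial frequency and its square root at the same time, and a Euclidean identity carries it over to the operator.
The argument needs no lower bound on the category probabilities, no condition on the sample size, and no matrix perturbation lemma.
For $q$ questions with $d$ modalities in total, it also improves the operator bound by a factor of at least $\sqrt{dq/2}$.
\end{abstract}

\begin{highlights}
\item One scalar estimate gives both conclusions of the perturbation theorem
\item Positivity transfer, the Lipschitz estimate and the factor expansion are eliminated
\item The resulting bound is smaller and allows rare or impossible categories
\end{highlights}

\end{frontmatter}

\section{Introduction}

A labeled categorical dataset can be summarized by one frequency profile per class.
The entrywise square root of a profile is a unit vector, so the average of the associated rank-one projectors is a density operator.
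Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego \cite{BFR} use the leading eigenvectors of this operator as a supervised embedding.
Their main stability result \cite[Theorem~5.14]{BFR} bounds, with high probability, the sampling errors of the profiles and of the operator.

The proof in \cite{BFR}, which is the only one we know of, first applies Hoeffding's inequality to the frequencies and takes square roots afterwards.
Because the square root is not Lipschitz at zero, that proof must keep all empirical frequencies away from zero.
It does so by assuming a lower bound $p_{\min}$ on the population profiles and a large enough sample.
A Lipschitz estimate then controls the matrix of square roots, and a perturbation lemma for matrix products controls the operator.

A long-established line of work in statistics shows that the square root of a frequency concentrates uniformly in the underlying probability.
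Okamoto \cite{Okamoto}, building on Chernoff \cite{Chernoff}, obtained tail bounds for a binomial proportion and for its square root; Hoeffding \cite{Hoeffding} extended the former to bounded variables.
For whole probability vectors, Hellinger bounds that do not involve the smallest probability appear in Bateni and Dalalyan \cite[Theorem~3]{BD} and Mourtada \cite[Lemma~4]{Mourtada}, and relative-entropy bounds in Agrawal \cite{Agrawal}.

In this note we use that classical idea to remove the intermediate steps of \cite{BFR}.
What makes this possible without losing any constant is that the dependence on $p_{\min}$ can be cancelled from their bound: it is never smaller than $d\sqrt{\log(4dk/\delta)/n_{\min}}$, in the notation introduced below.
A plain class-by-class estimate already reaches this level.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A simpler proof at full strength.}
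We derive both conclusions of \cite[Theorem~5.14]{BFR} from one scalar lemma, proved here, and one identity for unit vectors. No result of \cite{BFR} and no external concentration inequality is used.

\item \textbf{Fewer hypotheses and a smaller bound.}
The same proof bounds the operator error in Frobenius norm, for arbitrary profiles and arbitrary sample sizes.

\item \textbf{Subspace stability.}
We deduce the corresponding guarantee for the embedding and point out that the constant in \cite[Theorem~5.11]{BFR} needs correction. This part is not used in the main proof.
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:proof} contains the entire proof.
Section~\ref{sec:subspace} treats the dominant eigenspaces.
Sections~\ref{sec:discussion} and~\ref{sec:conclusions} compare the two arguments and indicate what remains open.

\section{Categorical Data and the Density Operator}
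\label{sec:model}

We work in the setting of \cite{BFR} and keep its notation. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{Notation}[Survey vectors]
There are $q\ge1$ questions, each with at least two modalities, and $d\ge 2$ modalities in total.
A survey vector $x\in\{0,1\}^d$ records one modality per question, so its entries sum to $q$.
\end{Notation}

\begin{Assumption}[Sampling model]
\label{ass:model}
Each class $y\in\{1,\dots,k\}$ supplies $n_y\ge1$ independent copies of a random survey vector $x_y$. We put $n_{\min}:=\min_y n_y$.
\end{Assumption}

The blockwise model of \cite{BFR} is the special case in which different questions are answered independently.

\begin{Definition}[Profiles, amplitudes and density operators]
Let $F_{i,y}$ be the number of samples of class $y$ whose $i$-th entry is $1$.
The population and empirical profiles are the probability vectors
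\[
p_y(i):=\frac{\Pr(x_y(i)=1)}{q},\qquad
\widehat p_y(i):=\frac{F_{i,y}}{q\,n_y}\qquad(1\le i\le d).
\]
Their entrywise square roots $\psi_y:=\sqrt{p_y}$ and $\widehat\psi_y:=\sqrt{\widehat p_y}$ are unit vectors. Set
\[
\Psi:=[\psi_1\,\cdots\,\psi_k],\qquad
\rho_\star:=\frac1k\sum_{y=1}^k\psi_y\psi_y^\top,\qquad
\widehat\rho_\star:=\frac1k\sum_{y=1}^k\widehat\psi_y\widehat\psi_y^\top .
\]
\end{Definition}

All we use from the model is that $F_{i,y}$ is binomial with parameters $n_y$ and $q\,p_y(i)$.

\section{Perturbation Analysis under Multinomial Sampling}
\label{sec:proof}

We first treat a single count and then pass to the operator.

\subsection{A frequency and its square root}

\begin{Lemma}[Simultaneous scalar concentration]
\label{lem:scalar}
Let $nA$ be binomial with parameters $n\ge1$ and $\theta\in[0,1]$, and let $L>0$. With probability at least $1-2e^{-L}$,
\begin{equation}
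\label{eq:scalar}
\max\Bigl\{2(A-\theta)^2,\ \bigl(\sqrt A-\sqrt\theta\bigr)^2\Bigr\}\le\frac Ln .
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $0<\theta<1$, since otherwise $A=\theta$ almost surely.
Write $b_t(j):=\binom nj t^j(1-t)^{n-j}$.
Fix one side of $\theta$. Among the possible values of $A$ on that side that violate \eqref{eq:scalar}, if there are any, let $a$ be the closest to $\theta$, and let $I$ be the open interval between $\theta$ and $a$.
For every violating value $j/n$ on that side,
\[
\frac1n\log\frac{b_a(j)}{b_\theta(j)}
=\int_\theta^a\frac{j/n-t}{t(1-t)}\,dt
\ge\int_I\frac{|a-t|}{t(1-t)}\,dt .
\]
(If $a\in\{0,1\}$, then $j/n=a$, $b_a(j)=1$, and the integrands are bounded.)
The last integrand is at least $4|a-t|$, and also at least $|a/t-1|\ge|\sqrt{a/t}-1|$. Moreover,
\[
\int_I4|a-t|\,dt=2(a-\theta)^2,\qquad
\int_I\bigl|\sqrt{a/t}-1\bigr|\,dt=\bigl(\sqrt a-\sqrt\theta\bigr)^2 .
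\]
One of these two numbers exceeds $L/n$, so $b_\theta(j)\le e^{-L}b_a(j)$.
Since $b_a$ has total mass one, the violating values on each side have probability at most $e^{-L}$.
\end{proof}

\begin{Remark}[Origin of the lemma]
The lemma is classical in substance \cite{Chernoff,Okamoto}; see also \cite[Lemma~2.8]{Agrawal}.
The proof is the usual change of measure. The integral of $|a-t|/(t(1-t))$ is the binary relative entropy, and its two lower bounds are the familiar Pinsker and Hellinger comparisons.
\end{Remark}

\subsection{The operator bound}

In the next statement, \eqref{eq:profile} and \eqref{eq:original} are the two conclusions of \cite[Theorem~5.14]{BFR}.
That theorem also assumes $\sqrt{L/(2n_{\min})}\le p_{\min}/2$, which we do not need.

\begin{Theorem}[High-probability perturbation bound]
\label{thm:main}
Under Assumption~\ref{ass:model}, let $\delta\in(0,1)$ and $L:=\log(4dk/\delta)$. On an event of probability at least $1-\delta$,
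\begin{align}
\max_{y}\|\widehat p_y-p_y\|_\infty&\le\sqrt{\frac{L}{2n_{\min}}},\label{eq:profile}\\
\|\widehat\rho_\star-\rho_\star\|_F&\le\sqrt{\frac{2dL}{q\,n_{\min}}}.\label{eq:operator}
\end{align}
If $p_y(i)\ge p_{\min}>0$ for all $y$ and $i$, then on the same event
\begin{equation}
\label{eq:original}
\|\widehat\rho_\star-\rho_\star\|_2\le\frac1k\bigl(2\|\Psi\|_2\,\varepsilon+\varepsilon^2\bigr),
\qquad
\varepsilon:=\sqrt{\frac{kdL}{4p_{\min}n_{\min}}}.
\end{equation}
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:scalar} to each of the $dk$ counts, with $A=q\,\widehat p_y(i)$ and $\theta=q\,p_y(i)$.
Outside an event of probability at most $2dk\,e^{-L}\le\delta$, we obtain \eqref{eq:profile} and, summing over $i$, the bound $\|\widehat\psi_y-\psi_y\|_2^2\le dL/(q\,n_{\min})$ for every $y$.
Unit vectors $u,v$ satisfy
\begin{equation}
\label{eq:identity}
\|uu^\top-vv^\top\|_F^2=2-2(u^\top v)^2=(1+u^\top v)\,\|u-v\|_2^2\le2\|u-v\|_2^2 .
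\end{equation}
Thus $\widehat\rho_\star-\rho_\star$ is an average of matrices of Frobenius norm at most $\sqrt{2dL/(q\,n_{\min})}$, which gives \eqref{eq:operator}.

Finally, if all entries of $\Psi$ are at least $\sqrt{p_{\min}}$, then applying $\Psi$ to the all-ones vector shows that $\|\Psi\|_2\ge\sqrt{dk\,p_{\min}}$. Hence, as $d\ge2$,
\begin{equation}
\label{eq:compare}
\frac2k\|\Psi\|_2\,\varepsilon
\ge d\sqrt{\frac{L}{n_{\min}}}
\ge\sqrt{\frac{2dL}{q\,n_{\min}}},
\end{equation}
and \eqref{eq:original} follows from \eqref{eq:operator} because $\|\cdot\|_2\le\|\cdot\|_F$.
\end{proof}

\section{Stability of the Spectral Embedding}
\label{sec:subspace}

The proof of the main theorem is now complete. In \cite{BFR} the theorem is combined with a Davis--Kahan type inequality \cite{DK,YWS} to control the dominant eigenspace.
We give the corresponding consequence of \eqref{eq:operator}, using the standard trace argument behind the curvature lemma of Vu and Lei \cite{VL}.

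\subsection{Dominant eigenspaces}

\begin{Corollary}[Subspace stability without positivity]
\label{cor:subspace}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\rho_\star$, let $1\le r<d$, and suppose that $\delta_r:=\lambda_r-\lambda_{r+1}>0$.
Let $\Theta$ be the diagonal matrix of principal angles between the spans of $r$ leading orthonormal eigenvectors of $\rho_\star$ and of $\widehat\rho_\star$.
On the event of Theorem~\ref{thm:main},
\[
\|\sin\Theta\|_F\le\frac{\sqrt2\,\|\widehat\rho_\star-\rho_\star\|_F}{\delta_r}
\le\frac{2}{\delta_r}\sqrt{\frac{dL}{q\,n_{\min}}}.
\]
\end{Corollary}

\begin{proof}
Let $P$ and $\widehat P$ be the orthogonal projectors onto the two subspaces and put $s:=\|\sin\Theta\|_F$, so that $s^2=r-\tr(P\widehat P)=\frac12\|\widehat P-P\|_F^2$.
Take orthonormal eigenvectors $u_i$ of $\rho_\star$ for the eigenvalues $\lambda_i$, and let $w_i:=u_i^\top\widehat Pu_i\in[0,1]$.
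Then $\sum_{i\le r}(1-w_i)=\sum_{i>r}w_i=s^2$, and therefore
\[
\tr\bigl(\rho_\star(P-\widehat P)\bigr)=\sum_{i\le r}\lambda_i(1-w_i)-\sum_{i>r}\lambda_iw_i\ge\delta_rs^2 .
\]
Exchanging the roles of the two operators gives $\tr\bigl(\widehat\rho_\star(\widehat P-P)\bigr)\ge0$. Adding the two inequalities and using Cauchy--Schwarz,
\[
\delta_rs^2\le\tr\bigl((\widehat\rho_\star-\rho_\star)(\widehat P-P)\bigr)\le\sqrt2\,s\,\|\widehat\rho_\star-\rho_\star\|_F .
\]
This proves the first inequality, and \eqref{eq:operator} gives the second.
\end{proof}

\subsection{A two-class example}

In \cite[Theorem~5.11]{BFR} the deterministic inequality is stated as $\|\sin\Theta\|_2\le\|\widehat\rho_\star-\rho_\star\|_2/\delta_r$.
Bounds that involve only the population gap normally carry a factor $2$ (compare \cite{YWS}), and the constant $1$ is too small.

\begin{Example}[Failure of the constant $1$]
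Let $q=r=1$, $d=k=2$, $n_1=n_2=2$ and $p_1=p_2=(\frac12,\frac12)$, so that $\delta_1=1$.
With positive probability $\widehat p_1=(\frac12,\frac12)$ and $\widehat p_2=(1,0)$. In that case
\[
\rho_\star=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\widehat\rho_\star=\frac14\begin{pmatrix}3&1\\1&1\end{pmatrix}.
\]
The leading eigenvectors make angles $\pi/4$ and $\pi/8$ with the first axis.
Hence $\|\sin\Theta\|_2=\sin(\pi/8)>0.38$, whereas $\|\widehat\rho_\star-\rho_\star\|_2/\delta_1=\sqrt2/4<0.36$.
\end{Example}

\begin{Remark}[The combined guarantee]
Let $B$ denote the upper bound in \eqref{eq:original}.
By \eqref{eq:compare}, Corollary~\ref{cor:subspace} gives $\|\sin\Theta\|_2\le(2/\sqrt{dq})\,B/\delta_r$.
The high-probability guarantee $\|\sin\Theta\|_2\le B/\delta_r$ indicated in \cite[Remark~5.15]{BFR} is therefore valid whenever $d\ge4$, despite the example.
For $d\in\{2,3\}$ we obtain it up to a factor $\sqrt2$.
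\end{Remark}

\section{Discussion and Limitations}
\label{sec:discussion}

Both proofs begin with a binomial tail bound and a union bound.
From there, \cite{BFR} transfers positivity to the empirical profiles, applies a local Lipschitz estimate, bounds the error in the amplitude matrix, and expands a perturbed matrix product.
Here the passage to the operator is the single line \eqref{eq:identity}, and \eqref{eq:compare} serves only to restate the result in its original form.
The work has not moved into Lemma~\ref{lem:scalar}.
That lemma is a proof of the binomial Hoeffding inequality, which \cite{BFR} quotes, with one additional lower bound on the same integrand.

The shorter route also loses less. By \eqref{eq:compare}, the bound \eqref{eq:operator} is smaller than \eqref{eq:original} by a factor of at least $\sqrt{dq/2}$.
Since $p_{\min}\le1/d$, the sample-size hypothesis of \cite{BFR} forces $n_{\min}\ge2d^2L$.
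In contrast, \eqref{eq:operator} is small once $n_{\min}$ is large compared with $dL/q$, and $d/q$ is the average number of modalities per question.

Two limitations should be noted. The union bound introduces a logarithm of $dk$, which we do not claim is necessary.
In addition, averaging by the triangle inequality ignores any cancellation between the errors of different classes.

\section{Conclusions and Future Work}
\label{sec:conclusions}

The perturbation theorem of \cite{BFR} follows from the concentration of the square root of one binomial count, and neither positivity nor a large sample is needed for the stability of the operator.
It would be interesting to determine the sharp dependence on $k$ for independently sampled classes, for instance by starting from the vector-valued estimates of \cite{Agrawal,Mourtada}.

\end{document}
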